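\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{example}{\textbf{Example}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{remark}{Remark}
\newcommand{\mc}{\mathcal}
\newcommand{\dv}{\mathbf}
\newcommand{\Csc}{\mc C_{\text{s-c}}}
\newcommand{\qed}{\hfill\ensuremath{\Box}}

\begin{document}

\title{A Short Proof of the Zaidi--Shamai Outer Bound for\\
Cooperative Multiple Access Channels with Delayed CSI}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a finite-alphabet memoryless multiaccess channel whose i.i.d.\ state is known strictly causally to its two encoders. The encoders share one message, and one of them has a second message of its own. Zaidi and Shamai obtained an outer bound for this model that has one auxiliary random variable, by proving a bound with two and then eliminating one. We give a direct proof, in which a single entropy identity bounds each of the two rates separately. The sum-rate inequality and the side constraint then need no argument of their own. We also prove their inner bound without binning and without its side constraint, and recover their capacity region for channels in which the inputs and the output determine the state. Finally, an example shows that the capacity formula which they state for causally known states does not hold for every channel.
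\end{abstract}

\section{Introduction}\label{secI}

This paper concerns two encoders that communicate with one receiver over a channel driven by a memoryless state sequence $S^n$. Both encoders know a common message $W_c$, and Encoder~1 also knows an individual message $W_1$. When they choose their inputs at time $i$, both have seen $S^{i-1}$. The receiver has no state information. The past states are useful because the encoders can spend part of their common rate on describing them, which helps the receiver to decode $W_1$.

The central result of Zaidi and Shamai on this model is an outer bound with one auxiliary random variable \cite[Theorem~2]{ZS14}. It consists of an inequality for the individual rate, an inequality for the sum rate, and a nonnegativity constraint on the joint distribution. Their proof has two stages. The first yields a bound with two auxiliary variables \cite[Theorem~1]{ZS14}. It uses two chains of about a dozen steps each, three applications of the Csisz\'ar--K\"orner sum identity, a further argument for the constraint, and a time-sharing calculation for each of the three inequalities. The second stage removes one of the auxiliary variables. The authors observe that a direct proof appears difficult \cite[Remark~2]{ZS14}.

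We give such a proof. The idea is to bound the \emph{common rate} in place of the sum rate. One telescoping sum evaluates both $H(Y^n|W_c)$ and $H(Y^n|W_c,W_1)$ exactly, and from it we read off two bounds $R_c\le I_c$ and $R_1\le I_1$. The sum-rate inequality of \cite{ZS14} is the sum of these two, and the nonnegativity constraint is the observation that $I_c\ge R_c\ge0$. Besides the chain rule, the proof uses only that conditioning reduces entropy, the data processing and Fano inequalities, and Carath\'eodory's theorem for the passage to the limit. The other two outer bounds of \cite{ZS14} for this model follow as well.

Two further results complete the picture; the proof of the outer bound depends on neither. First, we prove the inner bound \cite[Theorem~3]{ZS14} with one decoding step per block in place of five, and with no binning or Fourier--Motzkin elimination. Second, we use this inner bound to give a counterexample to the formula stated in \cite[Theorem~7]{ZS14} for causal states. We do not treat the models of \cite{ZS14} in which only one encoder sees the state.

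\subsection{Related Work}

Lapidoth and Steinberg \cite{LS13,LS11} showed that strictly causal state information can enlarge the capacity region of a multiaccess channel (MAC), through block-Markov schemes that describe old states to the receiver; see also Li, Simeone and Yener \cite{LSY13}. The model with degraded message sets considered here is that of \cite{ZS14}, which is the closest earlier work.

The ingredients of our converse are known, and the contribution is the shorter route. The auxiliary variable, made of the common message, the past states and the future outputs, is one of the two used in \cite{ZS14}, and is of the kind introduced in \cite{CK78,GP80}. Our data processing step is the inequality by which \cite{ZS14} removes the other one. The telescoping sum is a form of the sum identity of \cite{CK78}; Kramer \cite{K11} pointed out its use in the Gel'fand--Pinsker converse. El Gamal, Gohari and Nair \cite{EGN21} use a similar auxiliary variable for the relay channel, and their bound contains a difference of the same form as our $I_1$. Their model has no common message, and their sender does not see the observations of the relay.

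For the inner bound, compression without binning comes from noisy network coding \cite{LKEC11}. We use the variant with short messages and backward decoding, developed for relay networks by Wu and Xie \cite{WX13} and by Kramer and Hou \cite{KH11}. For causal states, block-Markov coding is known to outperform symbol-by-symbol use of the state on the MAC with independent messages \cite{LS13} and on channels with a causal helper \cite{LW23}. Our counterexample exhibits the same effect.

\subsection{Outline and Notation}

Section~\ref{secII} defines the model. Section~\ref{secIII} states the results for strictly causal states, Section~\ref{secIV} discusses causal states, and Section~\ref{secV} concludes. The main proofs are in the Appendix.

We write $Y_i^n=(Y_i,\ldots,Y_n)$ and $Y^n=Y_1^n$; the strings $S^0$ and $Y_{n+1}^n$ are empty. Boldface letters are vectors of length $n$, and $[1:a]=\{1,\ldots,\lceil a\rceil\}$. Logarithms are binary, $h_2$ is the binary entropy function, and $\oplus$ is addition modulo $2$. Numbered statements of \cite{ZS14} refer to its arXiv version.

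\section{Problem Setup}\label{secII}

The alphabets $\mc S$, $\mc X_1$, $\mc X_2$ and $\mc Y$ are finite. The states are i.i.d.\ with law $Q_S$, and the channel is memoryless with law $W_{Y|X_1,X_2,S}$. The messages $W_c$ and $W_1$ are uniform on $[1:M_c]$ and $[1:M_1]$, and $W_c$, $W_1$ and $S^n$ are mutually independent.

\begin{definition}\label{def-code}
An $(M_c,M_1,n,\epsilon)$ code for strictly causal states has inputs
\begin{equation}
X_{1,i}=\phi_{1,i}(W_c,W_1,S^{i-1}),\qquad
X_{2,i}=\phi_{2,i}(W_c,S^{i-1}),\qquad i=1,\ldots,n,
\label{encoders}
\end{equation}
and a decoder $\psi$ with $\Pr\{\psi(Y^n)\ne(W_c,W_1)\}\le\epsilon$. A pair $(R_c,R_1)$ of nonnegative numbers is achievable if, for each $\epsilon>0$, some such code has $M_c\ge2^{nR_c}$ and $M_1\ge2^{nR_1}$. The achievable pairs and their limits form the capacity region $\Csc$.
\end{definition}

For causal states, $S^{i-1}$ is replaced by $S^i$ in \eqref{encoders}.

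\section{Strictly Causal States at Both Encoders}\label{secIII}

\subsection{Outer Bound on the Capacity Region}

Denote by $\mc P^{\text{out}}$ the set of tuples $(S,V,X_1,X_2,Y)$ in which $V$ has a finite alphabet $\mc V$ and the joint law is of the form
\begin{equation}
Q_S\,P_{X_1,X_2}\,P_{V|S,X_1,X_2}\,W_{Y|X_1,X_2,S}.
\label{measure-out}
\end{equation}
For such a tuple, put
\begin{align}
I_c&=I(V,X_2;Y)-I(V,X_2;S),\\
I_1&=I(X_1;Y|V,X_2)-I(X_1;S|V,X_2).
\end{align}

\begin{theorem}\label{thm-outer}
For the channel of Section~\ref{secII} and every $(R_c,R_1)\in\Csc$, there is a tuple in $\mc P^{\text{out}}$, with $|\mc V|\le|\mc S||\mc X_1||\mc X_2|+2$, such that
\begin{equation}
R_c\le I_c\qquad\text{and}\qquad R_1\le I_1.
\label{rectangle}
\end{equation}
In particular, this tuple satisfies
\begin{subequations}\label{ZS}
\begin{align}
R_1&\le I(X_1;Y|V,X_2),\label{ZS-a}\\
R_c+R_1&\le I(V,X_1,X_2;Y)-I(V,X_1,X_2;S),\label{ZS-b}\\
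0&\le I(V,X_2;Y)-I(V,X_2;S).\label{ZS-c}
\end{align}
\end{subequations}
\end{theorem}

\textbf{Proof:} Appendix~\ref{app-outer} establishes \eqref{rectangle}. Dropping the subtracted term of $I_1$ gives \eqref{ZS-a}, adding the two inequalities gives \eqref{ZS-b}, and $R_c\ge0$ gives \eqref{ZS-c}. \qed

\begin{remark}\label{rem-others}
The inequalities \eqref{ZS}, over the laws \eqref{measure-out}, are exactly the outer bound \cite[Theorem~2]{ZS14}. The inequality $R_1\le I_1$, together with \eqref{ZS-b} and \eqref{ZS-c}, is the bound \cite[Theorem~1]{ZS14} with its second auxiliary variable constant, so that theorem follows too. So does the bound \cite[Proposition~1]{ZS14}, namely
\begin{equation}
R_1\le I(X_1;Y|S,X_2),\qquad R_c+R_1\le I(X_1,X_2;Y).
\label{cutset}
\end{equation}
Indeed, $V\leftrightarrow(S,X_1,X_2)\leftrightarrow Y$ is a Markov chain and $S$ is independent of $(X_1,X_2)$, whence
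\begin{align}
I_1&\le I(X_1;Y,S|V,X_2)-I(X_1;S|V,X_2)
   =I(X_1;Y|S,V,X_2)\le I(X_1;Y|S,X_2),\\
I_c+I_1&=I(X_1,X_2;Y)-I(V;S|X_1,X_2,Y)\le I(X_1,X_2;Y).
\label{sum-form}
\end{align}
\end{remark}

The form \eqref{rectangle} can be strictly tighter than \eqref{ZS}, as the next example shows. We claim no improvement over \cite[Theorem~1]{ZS14}.

\begin{example}
Let the inputs be binary, let $S$ be a uniform bit, and let $Y=(X_2,S)$. Every tuple has $I_1=0$, so \eqref{rectangle} forces $R_1=0$. With independent uniform inputs and $V=X_1\oplus S$, however, all three right-hand sides in \eqref{ZS} equal $1$. Thus \eqref{ZS} admits $(R_c,R_1)=(0,1)$.
\end{example}

\subsection{Inner Bound on the Capacity Region}

Denote by $\mc P^{\text{in}}$ the subset of $\mc P^{\text{out}}$ on which the joint law is of the form
\begin{equation}
Q_S\,P_{X_1,X_2}\,P_{V|S,X_2}\,W_{Y|X_1,X_2,S}.
\label{measure-in}
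\end{equation}

\begin{theorem}\label{thm-inner}
For the channel of Section~\ref{secII}, every nonnegative pair $(R_c,R_1)$ that satisfies \eqref{ZS-a} and \eqref{ZS-b} for some tuple in $\mc P^{\text{in}}$ belongs to $\Csc$.
\end{theorem}

\textbf{Proof:} See Appendix~\ref{app-inner}.

\begin{remark}
The inner bound \cite[Theorem~3]{ZS14} also requires \eqref{ZS-c}. The version without that constraint is stated in \cite[Section~III-B]{ZS14}, with the proof omitted. It is the version needed for the capacity result below.
\end{remark}

\subsection{A Capacity Result}

\begin{corollary}[{\cite[Theorem~4]{ZS14}}]
Suppose that the channel of Section~\ref{secII} satisfies $S=f(X_1,X_2,Y)$ for some function $f$. Then $\Csc$ consists of the nonnegative pairs that satisfy \eqref{cutset} for some law $Q_SP_{X_1,X_2}W_{Y|X_1,X_2,S}$.
\end{corollary}

\textbf{Proof:} The converse is in Remark~\ref{rem-others}. For achievability, take $V=S$ in Theorem~\ref{thm-inner}, and use \eqref{sum-form} with $H(S|X_1,X_2,Y)=0$. \qed

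\section{Causal States}\label{secIV}

Denote by $\mc R_{\text{Sh}}$ the set of nonnegative pairs with
\begin{equation}
R_1\le I(U;Y|V),\qquad R_c+R_1\le I(U,V;Y)
\end{equation}
for some finite-valued $U$ and $V$ and some joint law
\begin{equation}
Q_S\,P_{U,V}\,P_{X_2|V,S}\,P_{X_1|U,V,S}\,W_{Y|X_1,X_2,S}.
\label{measure-causal}
\end{equation}
This is the region of Shannon strategies, which \cite[Theorem~7]{ZS14} states to be the capacity region for causal states. A strictly causal code is also a causal code, so that statement would imply $\Csc\subseteq\mc R_{\text{Sh}}$. This inclusion can fail.

\begin{example}\label{ex-causal}
Let $S$ take the values $0,1,2$ with probabilities $0.8,\,0.1,\,0.1$. Let the inputs be binary, and let
\begin{equation}
Y=(Y_1,Y_2)=(X_1\oplus Z,\;X_2),
\end{equation}
where, given $S=s$, the noise $Z$ is Bernoulli$(s/4)$ and independent of the inputs. Then $(R_c,R_1)=(0,\,1-H(Z|S))$ lies in $\Csc$ but not in the closure of $\mc R_{\text{Sh}}$.
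\end{example}

\textbf{Proof:} See Appendix~\ref{app-causal}. The reason is that one bit per channel use describes a long block of these states, while one bit cannot describe a single ternary state.

\begin{remark}
The converse given for \cite[Theorem~7]{ZS14} takes $V_i=(W_c,Y^{i-1})$ and $U_i=(W_1,V_i)$. The law \eqref{measure-causal} requires $X_{2,i}$ to be independent of $U_i$ given $(V_i,S_i)$. This need not hold, because $X_{2,i}$ depends on $S^{i-1}$, and $W_1$ may carry information about $S^{i-1}$ once $Y^{i-1}$ is known.
\end{remark}

\section{Concluding Remarks}\label{secV}

The three inequalities in the outer bound of \cite{ZS14} are consequences of one bound on each rate, and both of these come from the same entropy identity. The outer bound \eqref{ZS} allows $V$ to depend on $X_1$ given $(S,X_2)$, and the inner bound does not. We have not closed this gap, and we have not determined the capacity region for causal states.

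\appendix

\renewcommand{\theequation}{A-\arabic{equation}}
\setcounter{equation}{0}
\subsection{Proof of Theorem~\ref{thm-outer}}\label{app-outer}

Take any $(M_c,M_1,n,\epsilon)$ code. Let $T$ be uniform on $[1:n]$ and independent of everything else, and set
\begin{equation}
V=(T,W_c,S^{T-1},Y_{T+1}^n),\qquad
(S,X_1,X_2,Y)=(S_T,X_{1,T},X_{2,T},Y_T).
\end{equation}
By \eqref{encoders}, $X_2$ is a function of $V$, $X_1$ is a function of $(V,W_1)$, and $S\sim Q_S$ is independent of $(X_1,X_2)$. Given $(T,W_c,W_1,S^n)$, the inputs are fixed and the outputs are independent, so the law of $Y$ given $(W_1,V,S,X_1,X_2)$ is $W_{Y|X_1,X_2,S}$. In particular, $(S,V,X_1,X_2,Y)\in\mc P^{\text{out}}$.

\medskip
\textit{1) The identity.} Let $K$ be either $W_c$ or $(W_c,W_1)$. Changing $Y^n$ into $S^n$ one letter at a time gives
\begin{align*}
H(Y^n|K)-H(S^n|K)
&=\sum_{i=1}^n\big[H(S^{i-1},Y_i^n|K)-H(S^i,Y_{i+1}^n|K)\big]\\
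&=\sum_{i=1}^n\big[H(Y_i|K,S^{i-1},Y_{i+1}^n)-H(S_i|K,S^{i-1},Y_{i+1}^n)\big].
\end{align*}
The last sum is $n[H(Y|K,V)-H(S|K,V)]$, and $H(S^n|K)=nH(S)$. Hence
\begin{equation}
\tfrac1nH(Y^n|K)=H(Y|K,V)+I(K,V;S).
\label{identity}
\end{equation}

\textit{2) The two rates.} We have
\begin{align}
\tfrac1nI(W_c;Y^n)
&\stackrel{(a)}{\le}H(Y)-H(Y|V)-I(V;S)=I_c,
\label{common}\\[1ex]
\tfrac1nI(W_1;Y^n|W_c)
&\stackrel{(b)}{=}I(W_1;Y|V)-I(W_1;S|V)\nonumber\\
&\stackrel{(c)}{=}I_1+I(W_1;Y|V,X_1)-I(W_1;S|V,X_1)
\stackrel{(d)}{\le}I_1,
\label{individual}
\end{align}
where we use throughout that $V$ determines $X_2$. Step $(a)$ is $H(Y^n)\le nH(Y|T)\le nH(Y)$ together with \eqref{identity} for $K=W_c$; $(b)$ is the difference of the two cases of \eqref{identity}; $(c)$ is the chain rule, since $(V,W_1)$ determines $X_1$; and $(d)$ is data processing, since $W_1\leftrightarrow S\leftrightarrow Y$ is a Markov chain given $(V,X_1)$.

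Let $(R_c,R_1)$ be achievable and let $0<\epsilon\le1/2$. Apply \eqref{common}, \eqref{individual} and Fano's inequality to a code as in Definition~\ref{def-code}. This gives a tuple in $\mc P^{\text{out}}$ with
\begin{equation}
(1-\epsilon)R_c-h_2(\epsilon)\le I_c,\qquad
(1-\epsilon)R_1-h_2(\epsilon)\le I_1.
\label{fano}
\end{equation}

\textit{3) The limit.} To let $\epsilon\to0$, we bound $|\mc V|$ in the usual way. Put $m=|\mc S||\mc X_1||\mc X_2|$. The law $P_{S,X_1,X_2}$ has $m-1$ free coordinates and determines $H(Y)-H(S)$. These coordinates, the number $I_1$, and the number
\[
H(Y)-H(S)-I_c=H(Y|V,X_2)-H(S|V,X_2)
\]
are $m+1$ averages, under $P_V$, of functions of $P_{S,X_1,X_2|V=v}$. By Carath\'eodory's theorem, a convex combination of points of $\mathbb R^{m+1}$ is a convex combination of at most $m+2$ of them. We may therefore replace $P_V$ by a law on at most $m+2$ values, keeping the conditional laws given $V$, without changing $P_{S,X_1,X_2}$, $I_c$ or $I_1$.

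The laws \eqref{measure-out} with $\mc V=[1:m+2]$ form a compact set, on which $I_c$ and $I_1$ are continuous. Passing to a convergent subsequence as $\epsilon\to0$ in \eqref{fano} gives \eqref{rectangle} for achievable pairs. The same compactness extends it to their limits. \qed

\renewcommand{\theequation}{B-\arabic{equation}}
\setcounter{equation}{0}
\subsection{Proof of Theorem~\ref{thm-inner}}\label{app-inner}

We use typical sequences as defined in \cite[Chapter~2]{EK11}, and three standard lemmas \cite[Sections~2.5 and~3.7]{EK11}. In them, $(A_1,A_2,A_3)$ is any triple of finite-valued random variables, $0<\epsilon'<\epsilon$, and $\delta(\epsilon)\to0$ as $\epsilon\to0$.
\begin{itemize}
\item \emph{Covering.} Let $(\dv A_1,\dv A_2)$ be i.i.d.\ with law $P_{A_1,A_2}$. Given this pair, draw $\lceil2^{nR}\rceil$ sequences independently from $\prod P_{A_3|A_1}$. If $R>I(A_2;A_3|A_1)+\delta(\epsilon')$, then with probability tending to $1$ one of them is jointly $\epsilon'$-typical with the pair.
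\item \emph{Conditional typicality.} If $\dv a_1$ is $\epsilon'$-typical and $\dv A_2\sim\prod_iP_{A_2|A_1}(\cdot|a_{1,i})$, then $(\dv a_1,\dv A_2)$ is $\epsilon$-typical with probability tending to $1$, uniformly in $\dv a_1$.
\item \emph{Joint typicality.} For any $(\dv a_1,\dv a_2)$, if $\dv A_3\sim\prod_iP_{A_3|A_1}(\cdot|a_{1,i})$, then $(\dv a_1,\dv a_2,\dv A_3)$ is $\epsilon$-typical with probability at most $2^{-n[I(A_2;A_3|A_1)-\delta(\epsilon)]}$.
\end{itemize}

Fix a law \eqref{measure-in}. Under it, $X_1\leftrightarrow X_2\leftrightarrow(S,V)$ is a Markov chain and $I(V,X_1,X_2;S)=I(V;S|X_2)$. We may assume $R_c+R_1>0$, so that $I(X_1,X_2;Y)>0$ by \eqref{sum-form}. Since $\Csc$ is closed, we may also shrink both rates by a factor close to $1$. Then either $R_1=0$ or $R_1<I(X_1;Y|V,X_2)$, and there is an $\hat R$ with
\begin{equation}
I(V;S|X_2)<\hat R<I(V,X_1,X_2;Y)-R_c-R_1.
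\label{Rhat}
\end{equation}

\textbf{Codebook Generation:} Each of $B$ blocks of length $n$ has its own independent codebook; we suppress the block index on codewords. For each $\ell\in[1:2^{nR_c}]\times[1:2^{n\hat R}]$, independently, draw $\dv x_2(\ell)$ from $\prod P_{X_2}$. Given $\dv x_2(\ell)$, draw independently the words $\dv x_1(\ell,w)$, $w\in[1:2^{nR_1}]$, from $\prod P_{X_1|X_2}$, and the words $\dv v(\ell,z)$, $z\in[1:2^{n\hat R}]$, from $\prod P_{V|X_2}$.

\textbf{Encoding:} Let $(w_{c,b},w_{1,b})$ be the messages of block $b$, let $z_0=1$, and put $\ell_b=(w_{c,b},z_{b-1})$. In block $b$ the encoders send $\dv x_1(\ell_b,w_{1,b})$ and $\dv x_2(\ell_b)$. At its end both know its state sequence $\dv s[b]$. Both take $z_b$ to be the least index for which $(\dv s[b],\dv x_2(\ell_b),\dv v(\ell_b,z_b))$ is $\epsilon'$-typical, or $1$ if there is none.

After block $B$ they send $z_B$ together, ignoring the states. The point-to-point channel from $(X_1,X_2)$ to $Y$ has positive capacity, so $\kappa n$ uses suffice for a vanishing maximal error probability, with $\kappa$ independent of $n$ and $B$.

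\textbf{Decoding:} The receiver decodes $z_B$ and then treats $b=B,\ldots,1$ in turn. Knowing $z_b$ and the output $\dv y[b]$, it finds the unique $(\ell,w)$ for which
\begin{equation}
\big(\dv x_2(\ell),\,\dv v(\ell,z_b),\,\dv x_1(\ell,w),\,\dv y[b]\big)
\quad\text{is $\epsilon$-typical}.
\label{test}
\end{equation}
This gives both messages of block $b$, and also $z_{b-1}$.

\textbf{Probability of Error:} By considering the first decoding error, it suffices to analyze each block with the true $z_b$ in \eqref{test}. The pair $(\ell_b,w_{1,b})$ is independent of the codebook and states of block $b$, and we condition on it. Take $\epsilon$ and $\epsilon'$ small.
\begin{itemize}
\item \emph{The true pair.} By \eqref{Rhat} and the covering lemma, the search for $z_b$ succeeds with probability tending to $1$. Given the selected triple, $(\dv x_1(\ell_b,w_{1,b}),\dv y[b])$ has law $\prod P_{X_1,Y|S,V,X_2}$. By conditional typicality, the true pair passes \eqref{test} with probability tending to $1$.
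\item \emph{A pair with $\ell\ne\ell_b$.} The three codewords in \eqref{test} have law $\prod P_{X_2,V,X_1}$ and are independent of $(z_b,\dv y[b])$, because $z_b$ and $\dv y[b]$ involve only codewords with first index $\ell_b$. By joint typicality, the pair passes with probability at most $2^{-n[I(V,X_1,X_2;Y)-\delta(\epsilon)]}$. There are $O(2^{n(R_c+R_1+\hat R)})$ such pairs.
\item \emph{A pair with $\ell=\ell_b$ and $w\ne w_{1,b}$.} Given the other three sequences in \eqref{test}, $\dv x_1(\ell,w)$ has law $\prod P_{X_1|X_2}=\prod P_{X_1|V,X_2}$. The pair passes with probability at most $2^{-n[I(X_1;Y|V,X_2)-\delta(\epsilon)]}$. There are fewer than $2^{nR_1}$ such pairs, and none if $R_1=0$.
\end{itemize}
By the union bound, the error probability vanishes as $n\to\infty$ for fixed $B$. Hence $\frac{B}{B+\kappa}(R_c,R_1)$ is achievable, and we let $B\to\infty$. \qed

\renewcommand{\theequation}{C-\arabic{equation}}
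\setcounter{equation}{0}
\subsection{Analysis of Example~\ref{ex-causal}}\label{app-causal}

Take $V=S$ and independent uniform inputs in Theorem~\ref{thm-inner}. The right-hand sides of \eqref{ZS-a} and \eqref{ZS-b} become $1-H(Z|S)$ and $2-H(Z|S)-H(S)$. Since $H(S)<0.93$, the pair $(0,1-H(Z|S))$ lies in $\Csc$.

Now take any law \eqref{measure-causal}. Under it, $V$ is independent of $S$, and $U$ is independent of $(S,X_2)$ given $V$. Given $(U,V,S,X_1,X_2)$, each value of $Y_1$ has probability at least $S/4$. Given only $(U,V,X_2)$, each value therefore has probability at least
\[
\mathbb E[S/4\,|\,V,X_2]=\Pr\{Z=1|V,X_2\}\le\tfrac12 .
\]
It follows that
\begin{equation}
I(U;Y|V)=I(U;Y_1|V,X_2)\le1-H(Y_1|U,V,X_2)\le1-H(Z|V,X_2)\le1-\eta,
\end{equation}
where $\eta$ is the minimum of $H(Z|X_2)$ over the laws $Q_SP_{Z|S}P_{X_2|S}$, attained by compactness. For every kernel $P_{X_2|S}$, some value of the binary $X_2$ has positive probability under two of the three states. These states have different noise probabilities, so the strict concavity of $h_2$ gives $\eta>H(Z|S)$. Every pair in the closure of $\mc R_{\text{Sh}}$ thus has $R_1\le1-\eta<1-H(Z|S)$. \qed

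\begin{thebibliography}{13}

\bibitem{ZS14}
A.~Zaidi and S.~Shamai (Shitz), ``On cooperative multiple access channels with delayed CSI at transmitters,'' arXiv:1409.0454, Sep. 2014.

\bibitem{LS13}
A.~Lapidoth and Y.~Steinberg, ``The multiple-access channel with causal side information: Common state,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, pp.~32--50, 2013.

\bibitem{LS11}
A.~Lapidoth and Y.~Steinberg, ``A note on multiple-access channels with strictly-causal state information,'' arXiv:1106.0380, 2011.

\bibitem{LSY13}
M.~Li, O.~Simeone, and A.~Yener, ``Multiple access channels with states causally known at transmitters,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, pp.~1394--1404, 2013.

\bibitem{CK78}
I.~Csisz\'ar and J.~K\"orner, ``Broadcast channels with confidential messages,'' \emph{IEEE Trans. Inf. Theory}, vol.~24, pp.~339--348, 1978.

\bibitem{GP80}
S.~I. Gel'fand and M.~S. Pinsker, ``Coding for channel with random parameters,'' \emph{Problems of Control and Information Theory}, vol.~9, pp.~19--31, 1980.

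\bibitem{K11}
G.~Kramer, ``Teaching IT: An identity for the Gelfand--Pinsker converse,'' \emph{IEEE Inf. Theory Soc. Newsletter}, vol.~61, no.~4, Dec. 2011.

\bibitem{EGN21}
A.~El Gamal, A.~Gohari, and C.~Nair, ``A strengthened cutset upper bound on the capacity of the relay channel and applications,'' arXiv:2101.11139, 2021.

\bibitem{LKEC11}
S.~H. Lim, Y.-H. Kim, A.~El Gamal, and S.-Y. Chung, ``Noisy network coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, pp.~3132--3152, 2011.

\bibitem{WX13}
X.~Wu and L.-L. Xie, ``On the optimal compressions in the compress-and-forward relay schemes,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~5, 2013.

\bibitem{KH11}
G.~Kramer and J.~Hou, ``Short-message quantize-forward network coding,'' arXiv:1102.4930, 2011.

\bibitem{LW23}
A.~Lapidoth and L.~Wang, ``State-dependent DMC with a causal helper,'' arXiv:2304.12687, 2023.

\bibitem{EK11}
A.~El Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.

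\end{thebibliography}

\end{document}
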